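# HOW MUCH CAN COORDINATE ADAPTATION BUY? SHARP RATES FOR FINITE-CAPACITY DYNAMICS LEARNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite-capacity dynamics learner can be refitted in new coordinates, with its predictions returned through the exact inverse. Nonaffine bi-Lipschitz coordinates are known to change the polynomial prediction class, but this does not say how much accuracy they can buy. We answer that question for uniformly hyperbolic chaos. For $C^r$ dynamics, polynomials of degree $p$ have worst-case error of order $p^{-r}$. Around every planar hyperbolic attractor, any distortion budget $\kappa>1$ lowers this error to $\exp(-p^{r-1+o(1)})$, and no finite budget does better. In every dimension, the exponent $r$ improves to any number below $(r-\alpha_*)/(1-\alpha_*)$, where $\alpha_*$ is a ratio of Lyapunov exponents. This formula is sharp for every rational $\alpha_*\in(0,1)$. For a fixed Anosov predictor on the two-torus, the optimal error is $\kappa^{-1/\Delta+o(1)}$, where $\Delta$ is its largest relative error in the Lyapunov exponents of periodic orbits. The exponential rate is lost if the coordinates preserve volume, as additive couplings do. It is also lost if one coordinate map must serve all degrees.

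## 1 INTRODUCTION

Latent dynamics models seek coordinates in which a simple predictor is accurate (Lusch et al., 2018; Champion et al., 2019; Bramburger et al., 2021). Anonymous (2026) isolates the role of those coordinates. Their method, PCEGA, freezes the representation, learns an invertible map $H$ of bounded distortion, and refits a predictor $g$ from a prescribed class. The latent transition $F$ is then predicted by

$$f=H^{-1}\circ g\circ H. \tag{1}$$

They prove that only affine $H$ preserve the polynomial class, and they report gains that depend on the learner. Does a bounded change of coordinates improve only a constant, or can it change the rate of approximation?

A constant might seem the most one can expect. The map $H$ changes distances by a bounded factor, and the same map appears on both sides of $g$. We show that on a planar hyperbolic attractor, one percent of distortion turns an algebraic rate into an exponential one, without any analyticity assumption. Our contributions are threefold:

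**Sharp approximation rates.** We prove matching upper and lower rates for every planar hyperbolic attractor. In general dimension we give an improved exponent and attractors for which it is optimal. The lower bounds allow all bi-Lipschitz coordinates within the budget and unrestricted polynomial coefficients.

**An exact exchange rate between distortion and error.** For Anosov maps of the two-torus, the power of $\kappa$ at which error decays is determined by Lyapunov exponents alone. The predictor need not be close to the true system.

**Conditions for the gain.** The exponential rate requires coordinates that change volume and depend on the learner. Without hyperbolicity, even unlimited distortion cannot improve the worst-case rate.

## 2 Related Work

**Coordinate learning for dynamics.** The interface (1) and its budget come from Anonymous (2026), whose expressivity results are qualitative. Kvalheim & Arathoon (2023) study when a flow embeds exactly in a linear one. Fassler et al. (2026) obtain superpolynomial sampling rates for Koopman approximation under holomorphy assumptions. Louw & Ortega (2025) use structural stability to control the statistics of a learned system. We instead let the predictor use a conjugacy and account for its distortion.

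**Structural stability and rigidity.** Nearby hyperbolic systems are conjugate by a Hölder map, which is generally not Lipschitz (Katok & Hasselblatt, 1995). Our construction uses the linearized conjugacy equation of Moser (1969), its integration along a path (de la Llave et al., 1986), and invariant sections (Hirsch et al., 1977). The almost-Lipschitz regularity of its solution is known for expanding circle maps (de Lima & Smania, 2019). On the two-torus, equal periodic multipliers imply smooth conjugacy, and this fails in higher dimension (de la Llave, 1992). Our higher-dimensional lower bound builds on the mechanism of that counterexample. O'Hare (2024) derives approximate rigidity from finitely many exactly matching orbits. Theorem 3 treats mismatched multipliers and is analogous to the length-ratio formula of Thurston (1998).

**Approximation lower bounds.** Counting arguments go back to Kolmogorov & Tikhomirov (1959). They do not apply directly here, because bi-Lipschitz coordinates have more metric entropy than $C^r$ targets. We count predictors only, and use dynamical invariants to show that two targets cannot share one.

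## 3 Problem Formulation and Coordinate Construction

### 3.1 Prediction interface and adapted error

Fix an integer $r\ge2$, a closed ball $\Omega\subset\mathbb R^d$, and a compact set $U\subset\operatorname{int}\Omega$. Norms of transition maps are taken on $\Omega$. Let $\mathcal P_p$ be the polynomial self-maps of $\mathbb R^d$ of total degree at most $p$. Let $\mathcal H_\kappa$ be the bijections of $\mathbb R^d$ with $\operatorname{Lip}(H),\operatorname{Lip}(H^{-1})\le\kappa$. Define

$$e(F;H,g)=\sup_{x\in U}|H^{-1}gH(x)-F(x)|,\qquad 
\mathcal E_p(\mathcal U,\kappa)=\sup_{F\in\mathcal U}\ \inf_{H\in\mathcal H_\kappa,\ g\in\mathcal P_p}e(F;H,g). \tag{2}$$

Here $\mathcal U$ is a ball in $C^r$ around a reference system $F_0$. The budget $\kappa=1$ allows only isometries. It gives the classical rate $\mathcal E_p(\mathcal U,1)\asymp p^{-r}$ when $U$ has interior.

### 3.2 Hyperbolic attractors

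Unless stated otherwise, we assume the following.

- $F_0\in C^r$ is a diffeomorphism from a neighborhood of $U$ onto its image, and $F_0(U)\subset\operatorname{int}U$.
- The attractor $\Lambda=\bigcap_{n\ge0}F_0^n(U)$ is transitive and uniformly hyperbolic, with nonzero unstable and stable bundles $E^u,E^s$.

Plykin attractors are planar examples.

For an ergodic measure $\mu$ on $\Lambda$ and $*\in\{u,s\}$, let $\lambda^*_{\min}(\mu)$ and $\lambda^*_{\max}(\mu)$ be the smallest and largest absolute Lyapunov exponents on $E^*$. Put

$$\alpha_*=\inf_\mu\ \min_{*\in\{u,s\}}\frac{\lambda^*_{\min}(\mu)}{\lambda^*_{\max}(\mu)}\in(0,1]. \tag{3}$$

### 3.3 Certified coordinates for a given predictor

The construction applies to any smooth predictor, polynomial or not.

**Proposition 1** (Error reduction within a budget)**.** *Fix $B$ and $0<\alpha<\alpha_*$. There are a $C^1$ ball $\mathcal N$ around $F_0$ and constants $c,C>0$ with the following property. Let $F,g\in\mathcal N$ have $C^2$ norms at most $B$, and put $\eta=\|g-F\|_{C^0}$ and $\delta=\|g-F\|_{C^1}$. For every $\kappa>1$, some $H\in\mathcal H_\kappa$ satisfies*

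$$e(F;H,g)\le C\kappa^2\,\eta\,(\delta/\log\kappa)^{\alpha/(1-\alpha)}. \tag{4}$$

*If $d=2$, some $H\in\mathcal H_\kappa$ satisfies*

$$e(F;H,g)\le C\eta\,\kappa^{-c/\delta}. \tag{5}$$

The proof transports the residual along orbits in the time direction that contracts it (Appendix A.1). In the plane, each transport step reduces the error by a fixed factor and costs $O(\delta)$ in log-distortion. The map $H$ is the flow of a Lipschitz field $u_t$, so $\exp\int_0^1\operatorname{Lip}(u_t)\,dt$ certifies both $H$ and its inverse.

## 4 Approximation Guarantees and Their Sharpness

**The planar rate.** Every budget above one gives the same rate, up to logarithmic factors in the exponent.

**Theorem 1** (Exponential rate in the plane)**.** *Let $d=2$, and let $\mathcal U$ be any sufficiently small $C^r$ ball around $F_0$. There are $c,C>0$ such that, for every $\kappa>1$ and all sufficiently large $p$,*

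$$\exp\!\big(-p^{r-1}\log^{7r}p\big)\ \le\ \mathcal E_p(\mathcal U,\kappa)\ \le\ Cp^{-r}\exp\!\big(-c\,p^{r-1}\log\kappa\big). \tag{6}$$

The upper bound also controls recursive prediction. If the one-step error $\varepsilon$ is small, then $f(U)\subset U$, so every rollout is an $\varepsilon$-pseudo-orbit of $F$ for all time. Moreover $|f^t(x)-F^t(x)|\le\varepsilon L^t$, where $L=\max\{2,\operatorname{Lip}F\}$. The guaranteed forecast horizon therefore grows from order $\log p$ to order $p^{r-1}\log\kappa$.

**General dimension.** Unequal expansion rates can keep the gain algebraic.

**Theorem 2** (Lyapunov ratios set the exponent)**.** *Write $R(\alpha)=(r-\alpha)/(1-\alpha)$, which exceeds $r$ for $0<\alpha<1$.*

*(i) For every $d$, every $0<\alpha<\alpha_*$, every sufficiently small $\mathcal U$ and every $\kappa>1$, we have $\mathcal E_p(\mathcal U,\kappa)=O(p^{-R(\alpha)})$.*

*(ii) For every rational $\alpha\in(0,1)$, there is an attractor in $\mathbb R^5$ with $\alpha_*=\alpha$ such that $\mathcal E_p(\mathcal U,\kappa)\ge p^{-R(\alpha)-o(1)}$ for every $\mathcal U$ and $\kappa$.*

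**A fixed predictor and a growing budget.** Let $F,g:\mathbb R^2\to\mathbb R^2$ be lifts of homotopic $C^2$ Anosov diffeomorphisms of $\mathbb T^2$. There is a unique homeomorphism $h$ with $gh=hF$ and $h-\mathrm{id}$ periodic. Write $\lambda^u,\lambda^s$ for the Lyapunov exponents of a periodic orbit $O$ on the torus, and set

$$\Delta(F,g)=\sup_{O}\ \max_{*\in\{u,s\}}\left|\frac{\lambda^*(g,hO)}{\lambda^*(F,O)}-1\right|. \tag{7}$$

Let $e_\kappa(F,g)$ be the infimum of $\|H^{-1}gH-F\|_\infty$ over $H\in\mathcal H_\kappa$ with $H-\mathrm{id}$ periodic.

**Theorem 3** (Exact distortion exponent)**.** *If $\Delta=\Delta(F,g)>0$, then $e_\kappa(F,g)=O(\kappa^{-1/\Delta})$ and*

$$\lim_{\kappa\to\infty}\frac{\log(1/e_\kappa(F,g))}{\log\kappa}=\frac1\Delta. \tag{8}$$

At large budgets, such predictors are thus ranked by their Lyapunov exponents, whatever their unadapted errors. The case $\Delta=0$ is the classical rigidity theorem.

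## 5 What the Gain Depends On

### 5.1 Volume-Preserving Coordinates Lose the Exponential Rate

Every stack of additive couplings preserves volume. The next bound therefore applies to the PCEGA architecture at any depth and width.

**Proposition 2** (Volume obstruction)**.** *Restrict (2) to volume-preserving $H$. For every $\mathcal U$ and $\kappa$, the resulting error is at least $p^{-(2r-2)-o(1)}$. If $\det DF_0$ is constant near $\Lambda$, it is at least $p^{-r-o(1)}$.*

This is compatible with the constant-factor gains observed at low degree.

### 5.2 Coordinates Must Be Tailored to the Learner

**Proposition 3** (No shared coordinates)**.** *Let $d=2$. For a residual set of $F$ in a $C^r$ neighborhood of $F_0$, no bi-Lipschitz $H$ and no $r'>r$ satisfy $\inf_{g\in\mathcal P_p}e(F;H,g)=O(p^{-r'})$.*

Theorem 1 therefore does not work by finding a representation in which the system is smoother. Each $H$ compensates for the residual of one predictor.

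### 5.3 The Gain Comes from Hyperbolicity

The next two statements drop the assumptions of Section 3.2.

**Proposition 4** (No gain for general dynamics)**.** *Let $U$ be a cube and $F_0=\mathrm{id}$. For every $\mathcal U$, the error in (2) is at least $cp^{-r}$ for large $p$, even if $H$ ranges over all homeomorphisms.*

**Proposition 5** (Mean-square gain for nonuniform chaos)**.** *Let $F$ be a $C^2$ diffeomorphism, and let $\mu$ be an invariant probability measure supported in $\operatorname{int}\Omega$ with no zero Lyapunov exponent. If $g_j\to F$ in $C^1$, there are $H_j\in\mathcal H_{\kappa_j}$ with $\kappa_j\to1$ and*

$$\|H_j^{-1}g_jH_j-F\|_{L^2(\mu)}=o(\|g_j-F\|_{C^0}).$$

By Ruelle's inequality, this covers every compactly supported ergodic measure of positive entropy for a planar diffeomorphism, including Hénon maps.

## 6 Discussion and Conclusion

Bounded-distortion coordinates can change the approximation rate of a dynamics learner, and the size of the change is governed by Lyapunov exponents. For architecture design, the results favor coordinate maps that can change volume and are fitted separately for each predictor.

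These are approximation theorems. The construction uses the true residual, and the budget does not limit the number of parameters in $H$. We make no claim about sample complexity or training. The planar bounds differ by logarithmic factors in the exponent. The exponent in Theorem 2 is proved optimal only for the attractors constructed here. Time-sampled flows such as Lorenz and Rössler have a zero exponent and are not covered by the positive results.

## REFERENCES

Anonymous. Certified coordinate adaptation for finite-capacity latent dynamics learners. Submitted to ICLR 2027, 2026.

T. Bagby, L. Bos, and N. Levenberg. Multivariate simultaneous approximation. *Constructive Approximation*, 18, 2002.

J. J. Bramburger, S. L. Brunton, and J. N. Kutz. Deep learning of conjugate mappings. *Physica D*, 427, 2021.

K. Champion, B. Lusch, J. N. Kutz, and S. L. Brunton. Data-driven discovery of coordinates and governing equations. *PNAS*, 116, 2019.

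R. de la Llave. Smooth conjugacy and S-R-B measures for uniformly and non-uniformly hyperbolic systems. *Communications in Mathematical Physics*, 150, 1992.

R. de la Llave, J. M. Marco, and R. Moriyón. Canonical perturbation theory of Anosov systems and regularity results for the Livšic cohomology equation. *Annals of Mathematics*, 123, 1986.

A. de Lima and D. Smania. Central limit theorem for generalized Weierstrass functions. *Stochastics and Dynamics*, 19, 2019.

D. Fassler, R. Morris, J. Bramburger, and S. Brugiapaglia. Finite-data error bounds for approximating the Koopman operator: Sampling measures, super-polynomial convergence and regularization. arXiv:2609.31817, 2026.

M. W. Hirsch, C. C. Pugh, and M. Shub. *Invariant Manifolds*. Springer, 1977.

A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

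M. D. Kvalheim and P. Arathoon. Linearizability of flows by embeddings. arXiv:2305.18288, 2023.

J. M. Louw and J.-P. Ortega. Learning the climate of dynamical systems with state-space systems. arXiv:2512.15530, 2025.

B. Lusch, J. N. Kutz, and S. L. Brunton. Deep learning for universal linear embeddings of nonlinear dynamics. *Nature Communications*, 9, 2018.

J. Milnor. On the Betti numbers of real varieties. *Proceedings of the AMS*, 15, 1964.

J. Moser. On a theorem of Anosov. *Journal of Differential Equations*, 5, 1969.

T. A. O'Hare. Finite periodic data rigidity for two-dimensional area-preserving Anosov diffeomorphisms. Preprint, 2024.

S. J. Schreiber. On growth rates of subadditive functions for semiflows. *Journal of Differential Equations*, 148, 1998.

W. P. Thurston. Minimal stretch maps between hyperbolic surfaces. arXiv:math/9801039, 1998.

## A Theory and Proofs

**Proof index.** Appendix A.1 proves Proposition 1 and the upper bounds of Theorems 1 and 2. Appendix A.2 gives a counting lemma, which Appendices A.3–A.5 use for the lower bounds. Theorem 3 is proved in Appendix A.6, and Propositions 4 and 5 in Appendix A.7.

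We use adapted metrics, shadowing, persistence of hyperbolic attractors, and the following standard facts (Katok & Hasselblatt, 1995).

* **(F1)** $\Lambda$ contains the local unstable manifolds of its points, and these have uniform size.
* **(F2)** Let $s$ be small. If $z\in\Lambda$ and $|F_0^jz-z|\le s$, some point of $\Lambda$ fixed by $F_0^j$ lies within $Cs$ of $z$. Every point of $\Lambda$ lies within $s$ of a periodic point of period at most $C\log(1/s)$. For the latter, close a two-sided orbit segment by transitivity and shadow it.
* **(F3)** There is $\gamma_0>0$ with the following property. Let $(o_k)_{k\in\mathbb Z}\subset\Lambda$ be an orbit of both $F_0$ and a $C^1$-close map $F'$. If $|y_k-o_k|\le\gamma_0$ and $|y_{k+1}-F'y_k|\le\vartheta$ for all $k$, then $|y_k-o_k|\le C\vartheta$.

### A.1 Construction of the Coordinates

*Proof of Proposition 1.* We treat two cases together: the Hölder case $\alpha<\alpha_*$, and the planar case $d=2$ with $\alpha=1$. Let $P^u,P^s$ be the projections of the splitting, and define on $\Lambda$

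$$q_m^u=\|(DF_0^m)^{-1}(P^u\circ F_0^m)\|\,\|DF_0^m\|^\alpha,\qquad q_m^s=\|DF_0^mP^s\|\,\|(DF_0^m)^{-1}\|^\alpha .$$

Their logarithms are continuous subadditive cocycles. The maximal growth rate of such a cocycle equals the supremum of its rates over ergodic measures (Schreiber, 1998). By (3), $q_m^u$ and $q_m^s$ tend to zero uniformly in the Hölder case. In the planar case they are bounded, because both bundles are lines.

Fix a large $m$. In Steps 1–4, $F$ is any map in $\mathcal N$ with $C^2$ norm at most $B$, and $\rho$ is any field with $\|\rho\|_{C^0}\le\eta$ and $\|\rho\|_{C^1}\le\delta$. All constants are uniform.

*Step 1: a $C^\alpha$ invariant splitting near $\Lambda$.* Approximate $E^u,E^s$ by smooth fields $\tilde E^u,\tilde E^s$. Planes near $\tilde E^u(x)$ are graphs of linear maps $L:\tilde E^u(x)\to\tilde E^s(x)$. Let $\Gamma_x$ be the action of $DF(x)$ on these graphs. Take a smooth cutoff $0\le\chi_0\le1$, equal to one near $\Lambda$ and supported close to it, and set

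$$(TL)(Fx)=\chi_0(Fx)\,\Gamma_x(L(x)).$$

In an adapted metric, $T$ contracts a small sup-norm ball of sections into itself, once the approximation error, the support and $\mathcal N$ are small enough.

The value $(T^mL)(y)$ is a Lipschitz function of $y$ and $L(F^{-m}y)$. Its Lipschitz constant in the second argument is at most $\|DF_0^mP^s\|\,\|(DF_0^m)^{-1}(P^u\circ F_0^m)\|$, evaluated at a point of $\Lambda$ near $F^{-m}y$, plus an arbitrarily small error. Multiply this by the $\alpha$-th power of the local Lipschitz constant of $F^{-m}$. The result is at most $q^s_m\|(DF_0^m)^{-1}(P^u\circ F_0^m)\|$ plus a small error, hence at most $1/2$.

Using this bound for close pairs of points and the sup norm for distant pairs gives

$$[T^mL]_\alpha\le\tfrac12[L]_\alpha+C .$$

Iterating from $L=0$ shows that the fixed section is bounded in $C^\alpha$, meaning Lipschitz when $\alpha=1$. The same argument for the local inverse $F^{-1}$ gives the stable bundle.

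We obtain projections $P^u,P^s$ on a fixed neighborhood $V$ of $\Lambda$. They are $DF$-invariant whenever $x,Fx\in V$, are bounded in $C^\alpha$, and depend continuously on $F$ in the sup norm. We may take them close enough to those of $F_0$ that the $m$-step estimates persist along orbit segments in $V$.

*Step 2: the linearized conjugacy equation.* Choose a cutoff $\chi$ equal to one near $\Lambda$, whose support and its images under $F^{\pm1}$ lie in $V$. Define

$$(Sv)(Fx)=\chi(Fx)DF(x)P^s(x)v(x),\qquad (Qv)(x)=\chi(x)DF(x)^{-1}P^u(Fx)v(Fx),$$

extended by zero. In the sup norm, $\|S^k\|,\|Q^k\|\le C\theta^k$ for some $\theta<1$. Put $X=\chi\cdot(\rho\circ F^{-1})$ and

$$u^{(n)}=\sum_{k=0}^{n-1}S^kP^sX-\sum_{k=1}^{n}Q^kX .$$

Where $\chi(x)=\chi(Fx)=1$, both sums telescope:

$$u^{(n)}(Fx)-DF(x)u^{(n)}(x)-\rho(x)=-(S^nX+Q^nX)(Fx). \tag{9}$$

Call the left side the *defect*. It is at most $C\theta^n\eta$, and $\|u^{(n)}\|_\infty\le C\eta$.

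*Step 3: regularity of the solution.* Write $Q^kv=M_k\cdot(v\circ F^k)$, where $M_k(x)=M_1(x)M_1(Fx)\cdots M_1(F^{k-1}x)$.

In the Hölder case, smallness of $q^u_m$ gives $[Q^mv]_\alpha\le\frac12[v]_\alpha+C\|v\|_\infty$. Together with the sup-norm decay, this makes $Q^k$ decay exponentially on $C^\alpha$. The same holds for $S$, using $q^s_m$. Hence $u^{(\infty)}$ has zero defect and

$$\|u^{(\infty)}\|_{C^\alpha}\le C\|\rho\|_{C^\alpha}\le C\eta^{1-\alpha}\delta^\alpha. \tag{10}$$

In the planar case, let $J_j=\|DF^j|_{E^u}\|$. Along orbit segments in $V$ we have $\|M_j\|\le C/J_j$ and $\|DF^j\|\le CJ_j$. The product rule gives, almost everywhere,

$$\|D(Q^kv)\|\le\|M_k\|\|DF^k\|\operatorname{Lip}v+C\sum_{j<k}\|M_j\|\|DF^j\|\,\theta^{k-j-1}\|v\|_\infty\le C(\operatorname{Lip}v+\|v\|_\infty).$$

The same calculation with $F^{-1}$ applies to $S$. Therefore

$$\operatorname{Lip}(u^{(n)})\le C_1n\delta. \tag{11}$$

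*Step 4: extension to $U$.* Choose $N$ so that $F^N$ maps a fixed neighborhood of $U$ into the region where (9) holds. Put $\mathcal Ru=(DF)^{-1}(u\circ F-\rho)$. The defect of $u$ is $DF\,(\mathcal Ru-u)$, and

$$\mathcal R^{N+1}u-\mathcal R^Nu=(DF^N)^{-1}\big[(\mathcal Ru-u)\circ F^N\big].$$

Replace $u^{(n)}$ by $\mathcal R^Nu^{(n)}$, cut off outside a neighborhood of $U$. The preceding bounds survive with larger constants, and the defect bound now holds on a fixed neighborhood of $U$.

*Step 5: integration along a path.* Now let $\rho=g-F$ and $F_t=F+t\rho\in\mathcal N$. Suppose that fields $u_t$, continuous in $t$, satisfy $\operatorname{Lip}(u_t)\le\log\kappa$ and $\|u_t\|_\infty\le C\eta$, and have defect at most $\varepsilon$ for $F_t$ near $U$. Their flow $H_t$ lies in $\mathcal H_\kappa$ for $t\le1$. For small $\mathcal N$, it keeps $U$ inside the neighborhood of Step 4.

For $x\in U$, put $z(t)=F_t(H_tx)-H_t(Fx)$. Then $z(0)=0$ and

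$$|z'(t)|\le\varepsilon+|u_t(F_tH_tx)-u_t(H_tFx)|\le\varepsilon+|z(t)|\log\kappa .$$

Grönwall's inequality gives $|z(1)|\le\kappa\varepsilon$, so $e(F;H_1,g)\le\kappa^2\varepsilon$.

In the planar case, use $u^{(n)}$ for $F_t$ with $n=\lfloor\log\kappa/(C_1\delta)\rfloor$, taking $H=\mathrm{id}$ if $n=0$. This gives $e\le C\eta\kappa^{2-c/\delta}$. Shrinking $\mathcal N$ and halving $c$ yields (5).

In the Hölder case, mollify $u^{(\infty)}$ at scale $\ell$ and put $b=C\eta^{1-\alpha}\delta^\alpha$. The Lipschitz constant is at most $b\ell^{\alpha-1}$, and the defect is at most $Cb\ell^\alpha$. Choosing $b\ell^{\alpha-1}=\log\kappa$ yields (4). □

*Proof of the upper bounds in Theorems 1 and 2.* The simultaneous Jackson theorem (Bagby et al., 2002) provides, for $p\ge r$, a polynomial $g\in\mathcal P_p$ with $\|g-F\|_{C^j}\le Cp^{j-r}\|F\|_{C^r}$ for $j=0,1,2$. Insert $\eta\le Cp^{-r}$ and $\delta\le Cp^{1-r}$ into Proposition 1, and note that $r+(r-1)\alpha/(1-\alpha)=R(\alpha)$. □

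### A.2 Two Targets Must Share a Predictor

In Appendices A.2–A.5, $p$ is large. Constants may depend on $\kappa$ and $\mathcal U$, but not on $p$. Translations preserve $\mathcal P_p$, so we normalize $H(0)=0$.

Let $N_p$ be the largest size of a $1/p$-separated subset of $\Lambda$. Following an unstable curve from each of its points for distance $1/(3p)$, using (F1), shows that for $s\ll1/p$,

$$\Lambda\text{ contains at least }cN_p/(ps)\text{ points that are }10s\text{-separated}. \tag{12}$$

**Lemma 1** (Counting predictors)**.** *Fix $K,\gamma>0$. Consider the pairs $(H,g)\in\mathcal H_\kappa\times\mathcal P_p$ with $e(F;H,g)\le1$ for some $F\in\mathcal U$. They can be divided into at most $\exp(CN_p\log^{d+1}p)$ classes such that any two pairs in one class satisfy:*

*(a) $|H-H'|\le\gamma$ on $U$;*

*(b) $\|g-g'\|_{C^1}\le p^{-K}$ and $\|D^2g'\|\le Cp^2$ on the $1/p$-neighborhood of $H(\Lambda)$.*

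*Proof.* By Arzelà–Ascoli, (a) requires only a bounded number of classes.

Next record which cubes of the grid of side $1/p$ meet $H(\Lambda)$. There are at most $CN_p$ of them, among $Cp^d$ candidates. This takes $O(N_p\log p)$ bits.

The polynomial $g$ is bounded on $H(U)$, which contains a cube of fixed size around each recorded center. Bernstein's inequality states that $|P(z)|\le|z+\sqrt{z^2-1}|^p\sup_{[-1,1]}|P|$ for $P$ of degree at most $p$, with the branch of modulus at least one. Applying it in each variable bounds $g$ by a constant on the complex polydisc of radius $8/p$ about that center. Cauchy's estimate gives the bound on second derivatives.

On the polydisc of radius $4/p$, the Taylor series converges geometrically. Truncate it at degree $O(\log p)$ and round the rescaled coefficients to $O(\log p)$ bits. This determines $g$ within $p^{-K}/2$ in $C^1$ on the cube of radius $2/p$, using $O(\log^{d+1}p)$ bits per recorded cube. Classes are defined by equality of all recorded data. □

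Suppose that $e(F;H,g)\le\varepsilon$ and $e(F';H',g')\le\varepsilon$, with both pairs in one class. Then $\Psi=H'^{-1}H$ is $\kappa^2$-bi-Lipschitz, and $|\Psi-\mathrm{id}|\le\kappa\gamma$ on $U$. We fix $\gamma$ so small that $\kappa\gamma<\gamma_0$ and $\Psi$ maps a fixed neighborhood of $\Lambda$ into $U$. Comparing $H(Fx)$, $g(Hx)$ and $g'(Hx)$ gives

$$|\Psi(Fx)-F'(\Psi x)|\le C(\varepsilon+p^{-K})\qquad\text{if }\operatorname{dist}(x,\Lambda)\le1/(\kappa p). \tag{13}$$

Fix a smooth bump $0\le\phi\le1$, supported in the unit ball and equal to one near zero. Given disjoint balls $B(z_i,s)$, $1\le i\le M$, define

$$F_\sigma(x)=F_0(x)+as^{r-1}\sum_i\sigma_i\,\phi\Big(\frac{x-z_i}{s}\Big)DF_0(z_i)(x-z_i),\qquad\sigma\in\{0,1\}^M. \tag{14}$$

For a small fixed $a>0$, all $F_\sigma$ lie in $\mathcal U$. Setting $\sigma_i=1$ keeps the value at $z_i$ and multiplies the derivative there by $1+as^{r-1}$.

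### A.3 The Planar Lower Bound

*Proof of the lower bound in Theorem 1.* Put $s_0=1/(p\log^5p)$, $s=1/(p\log^7p)$ and $\ell=C\log p$.

*Step 1: many independent periodic orbits.* By (12), $\Lambda$ contains $cN_p\log^5p$ points that are $10s_0$-separated. By (F2), each lies within $s_0$ of a periodic point $z_i$ of period at most $\ell$.

If the orbit of $z_i$ returns to $B(z_i,s)$ before its period ends, use (F2) to replace $z_i$ by a point of smaller period within distance $Cs$. After at most $\ell$ replacements there is no early return. The total displacement is at most $C\ell s<s_0$, so the balls $B(z_i,s)$ are disjoint.

Each orbit meets at most $\ell$ balls. A directed graph of out-degree at most $\ell$ is $(2\ell+1)$-colorable. We can therefore retain $M\ge cN_p\log^4p$ points such that each retained orbit meets the retained balls only at its own center. These orbits are common to all the maps (14).

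*Step 2: local approximate conjugacies.* Suppose every $F_\sigma$ admits a pair with error at most $\varepsilon=\exp(-p^{r-1}\log^{7r}p)$. Apply Lemma 1 with $K=r+3$. Since $2^M$ exceeds the number of classes, two distinct maps $F=F_\sigma$ and $F'=F_{\sigma'}$ have pairs in one class. We may assume $\sigma_i=1$ and $\sigma'_i=0$.

Let $o_k=F_0^kz_i$. By (13) and (F3), $|\Psi o_k-o_k|\le Cp^{-K}$. Hence $b_k=H'(o_k)-H(o_k)$ is $O(p^{-K})$. Define

$$\Psi_k(x)=H'^{-1}(Hx+b_k).$$

Each $\Psi_k$ is $\kappa^2$-bi-Lipschitz and fixes $o_k$.

Up to $O(\varepsilon)$, the difference $H'\Psi_{k+1}(Fx)-H'F'(\Psi_kx)$ equals

$$[g(Hx)-g(Ho_k)]-[g'(Hx+b_k)-g'(Ho_k+b_k)].$$

Lemma 1(b) gives $\|Dg-Dg'(\cdot+b_k)\|\le Cp^{2-K}$ near $Ho_k$. Thus, for $|x-o_k|\le\varepsilon^{1/4}$,

$$|\Psi_{k+1}(Fx)-F'(\Psi_kx)|\le C\varepsilon+\tau|x-o_k|, \tag{15}$$

where $\tau=Cp^{2-K}$. In particular, $\ell\tau=o(s^{r-1})$.

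*Step 3: a multiplier gap exhausts the budget.* At each $o_k$, use the maximum of the adapted norms of the unstable and stable components. In this norm, $\|DF_0(o_k)\|$ is the unstable expansion factor $J_k>1$.

Start at distance $\sqrt\varepsilon$ from $o_0$ in the direction $E^u$, and let $x_k$ be the resulting $F$-orbit. It satisfies $|x_k-o_k|\le\varepsilon^{1/4}$ for at least $c\log(1/\varepsilon)$ steps. During this time, Taylor's formula shows inductively that its unstable component dominates. So $\|x_k-o_k\|$ grows by at least $J_k(1-C\varepsilon^{1/4})$ at each step, with an extra factor $1+as^{r-1}$ once per period.

Put $y_k=\Psi_k(x_k)$. The ratio $\|x_k-o_k\|/\|y_k-o_k\|$ stays between two positive constants. Since $DF'(o_k)=DF_0(o_k)$ and $|x_k-o_k|\ge c\sqrt\varepsilon$, (15) gives

$$\|y_{k+1}-o_{k+1}\|\le J_k\big(1+C\varepsilon^{1/4}+C\tau\big)\|y_k-o_k\| .$$

The ratio therefore grows by at least $\exp(as^{r-1}/2)$ in each period. Its boundedness forces

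$$\log(1/\varepsilon)\le C\ell s^{1-r}=O(p^{r-1}\log^{7r-6}p),$$

which contradicts the choice of $\varepsilon$. □

*Proof of Proposition 3.* Fix integers $\kappa,B$ and a rational $r'\in(r,r+1)$. Let $\mathcal Z$ be the set of $F$ for which one $H\in\mathcal H_\kappa$ achieves error at most $Bp^{-r'}$ for every $p$. Normalized maps $H$ form a compact family, and the relevant polynomials of each degree are bounded. Hence $\mathcal Z$ is closed. By Baire's theorem, it suffices to show that $\mathcal Z$ has empty interior near $F_0$.

Otherwise, rename an interior point $F_0$ and form the family of Step 1 inside $\mathcal Z$. For each member, put $G=HFH^{-1}$. Its polynomial approximants $g_p$ satisfy $|g_p-G|\le Cp^{-r'}$ on $H(U)$. The Bernstein and Cauchy estimates of Lemma 1 bound the $j$-th derivatives of $g_{2p}-g_p$ by $Cp^{j-r'}$ on a fixed neighborhood of $H(\Lambda)$. Summing over dyadic $p$ bounds $G$ in $C^{r'}$ there.

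Repeat Lemma 1, recording the degree-$r$ Taylor polynomial of $G$ in each cube. This takes $O(N_p\log p)$ bits. Two members then satisfy $|G-G'|\le Cp^{-r'}$ and $\|DG-DG'\|\le Cp^{1-r'}$ near those cubes, with $D^2G'$ bounded.

Now repeat Step 2 with $G,G'$ in place of $g,g'$. These predictors have zero error, and $|b_k|\le Cp^{-r'}$. We obtain (15) with $\tau=Cp^{1-r'}$. Again $\ell\tau=o(s^{r-1})$, so Step 3 gives a contradiction. □

### A.4 Sharpness of the Lyapunov Ratio

*Proof of Theorem 2(ii).* Write $\alpha=m_1/m_2$ and let $A=\operatorname{diag}(A_0^{m_1},A_0^{m_2})$, where $A_0=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$. The symmetric matrix $A$ has expanding eigenvalues $b_1<b_2$, with $b_1=b_2^\alpha$ and unit eigenvectors $v_1,v_2$.

Embed $\mathbb T^4$ as a hypersurface in $\mathbb R^5$. In tubular coordinates, take $U=\mathbb T^4\times[-1,1]$ and $F_0(x,y)=(Ax,y/b_1)$, extended smoothly to $\Omega$. Then $\alpha_*=\alpha$ and $N_p\asymp p^4$.

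*Step 1: the family of targets.* Fix a large integer $J$, depending on $\kappa$. Choose a closed ball $O\subset\mathbb T^4$ disjoint from $A^jO$ for $0<|j|\le J$. Put $s=1/(p\log^2p)$ and $\eta=as^r$. Choose $M\ge cs^{-4}$ points $z_i\in O$ that are $10s$-separated, and set

$$\phi_\sigma=\eta\sum_i\sigma_i\,\phi\Big(\frac{\cdot-z_i}{s}\Big),\qquad f_\sigma(x)=Ax+\phi_\sigma(x)v_1,\qquad F_\sigma(x,y)=(f_\sigma(x),y/b_1).$$

Cut off the perturbation outside a neighborhood of $U$. For small $a$, all these maps lie in $\mathcal U$.

Suppose each has error at most $\varepsilon=s^{R(\alpha)}/\log p$. Lemma 1 with $K=R(\alpha)+1$ gives $\sigma,\sigma'$ in one class, with $\sigma_i=1$ and $\sigma'_i=0$.

*Step 2: a series for the coordinate change.* Write the torus component of $\Psi(x,0)$ as $x+W(x)$, where $W$ is small and $\operatorname{Lip}W\le C$. By (13),

$$W(f_\sigma x)=AW(x)+\psi(x)v_1+O(\varepsilon),\qquad \psi(x)=\phi_{\sigma'}(x+W(x))-\phi_\sigma(x).$$

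Here $|\psi|\le\eta$ and $\operatorname{Lip}\psi\le C\eta/s$, with $C$ independent of $J$. Hyperbolicity of $A$ gives $\|W\|_\infty\le C\eta$. Iterating the equation for $w=\langle W,v_1\rangle$ gives

$$w(x)=-\sum_{j\ge0}b_1^{-j-1}\psi(f_\sigma^jx)+O(\varepsilon). \tag{16}$$

*Step 3: two nearby points.* Let $x_j=f_\sigma^{j-n}z_i$ and $x'_j=f_\sigma^j(x_0+2sb_2^{-n}v_2)$. For $0\le j\le n$,

$$x'_j-x_j=2sb_2^{j-n}v_2+t_jv_1,\qquad |t_{j+1}|\le(b_1+C\eta/s)|t_j|+C\eta b_2^{j-n}.$$

Since $t_0=0$ and $b_1<b_2$, we get $|t_j|\le C\eta b_2^{j-n}$. Subtract (16) at $x_0$ and $x'_0$, and divide the terms into four groups.

* For $j=n$, we have $\psi(x_n)=-\eta$ and $\psi(x'_n)=0$. This term has size $\eta b_1^{-n-1}$.
* For $0<|j-n|\le J$, both values vanish when $p$ is large, by the choice of $O$.
* The terms with $j>n+J$ total at most $C\eta b_1^{-n-J}$.
* The terms with $j<n-J$ total at most $C\eta b_1^{-n}(b_1/b_2)^J$, by the Lipschitz bound on $\psi$.

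For large $J$, the first group dominates. Since $w$ is Lipschitz,

$$\tfrac12\eta b_1^{-n-1}\le Csb_2^{-n}+C\varepsilon .$$

Choose the least $n$ for which the first term on the right is at most half of the left side. Then $(b_2/b_1)^n\asymp s^{1-r}$, so $b_1^{-n}\asymp s^{(r-1)\alpha/(1-\alpha)}$. It follows that $\varepsilon\ge cs^{R(\alpha)}$, a contradiction. □

### A.5 The Volume Obstruction

*Proof of Proposition 2.* Put $s=1/(p\log^{d+2}p)$ and use (14) with the points from (12). Let $\varepsilon=s^{2r-2}/\log p$, or $\varepsilon=s^r/\log p$ in the constant-determinant case. Suppose every $F_\sigma$ has error at most $\varepsilon$ with volume-preserving coordinates.

Lemma 1 with $K=2r$ gives $F,F'$ whose parameters differ at some $z_i$, and a volume-preserving $\Psi$ satisfying (13). Both maps are within $Cs^r$ of $F_0$. So $\Psi$ sends $F_0$-orbits in $\Lambda$ to $Cs^r$-pseudo-orbits, and (F3) gives $|\Psi z_i-z_i|\le Cs^r$.

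Let $D=B(z_i,t)$ with $C\varepsilon\le t\le s$. The embeddings $\Psi F$ and $F'\Psi$ differ by at most $C\varepsilon$ on $D$. By homotopy invariance of degree, their images agree outside the $C\varepsilon$-neighborhood of $\Psi F(\partial D)$. Their volumes therefore differ by at most $C\varepsilon t^{d-1}$. Since $\Psi$ preserves volume, this reads

$$\Big|\int_D|\det DF|-\int_D|\det DF'|\circ\Psi\Big|\le C\varepsilon t^{d-1}.$$

At $z_i$, the two absolute determinants differ by at least $cs^{r-1}$. If both are $L$-Lipschitz near $\Lambda$, it follows that

$$cs^{r-1}\le CL(t+s^r)+C\varepsilon/t .$$

In general $L\le C$, and taking $t=c's^{r-1}$ with $c'$ small gives $\varepsilon\ge cs^{2r-2}$. If $\det DF_0$ is constant, then $L\le Cs^{r-2}$, and $t=c's$ gives $\varepsilon\ge cs^r$. Each conclusion contradicts the choice of $\varepsilon$. □

### A.6 The Exact Distortion Exponent

We use standard properties of $C^2$ Anosov diffeomorphisms of $\mathbb T^2$ (Katok & Hasselblatt, 1995). They are Hölder conjugate to their linear parts and satisfy specification. Their stable and unstable foliations are $C^1$, and $h$ maps leaves to leaves.

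*Proof of Theorem 3.*

*Step 1: scaling along leaves.* Let $I$ be an unstable segment through $x$ of length at most one. Let $n$ be the first time that $|F^nI|\ge1$. Bounded distortion gives

$$|I|\asymp\|DF^n|_{E^u(x)}\|^{-1},\qquad |hI|\asymp\|Dg^n|_{E^u(hx)}\|^{-1}. \tag{17}$$

Uniform upper and lower expansion bounds then give, for nested segments $I\subset I'$,

$$C^{-1}(|I|/|I'|)^{C}\le|hI|/|hI'|\le C(|I|/|I'|)^{1/C}. \tag{18}$$

By specification, the first $n$ iterates of $x$ are shadowed by a periodic orbit of period $n+O(1)$. Hölder continuity shows that both derivatives in (17) agree, up to bounded factors, with the multipliers of that orbit and of its image under $h$. Hence

$$C^{-1}|I|^{1+\Delta}\le|hI|\le C|I|^{1-\Delta}. \tag{19}$$

The same statements hold on stable segments, using the inverse maps.

*Step 2: the lower bound.* Suppose $\|H^{-1}gH-F\|_\infty\le\varepsilon$ with $\varepsilon>0$ small, and put $k=H^{-1}h$. The sequence $k(F^nx)$, $n\in\mathbb Z$, is an $\varepsilon$-pseudo-orbit of $F$ at bounded distance from the orbit of $x$. Distinct orbits in $\mathbb R^2$ cannot remain at bounded distance, so shadowing gives $|k-\mathrm{id}|\le C\varepsilon$.

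Take $x$ over a periodic orbit $O$, and take $y$ on its stable or unstable leaf with $|x-y|=4C\varepsilon$. Then $|kx-ky|\asymp\varepsilon$. By (17), $|hx-hy|\asymp\varepsilon^\beta$, where $\beta=\lambda^*(g,hO)/\lambda^*(F,O)$ and the constants depend on $O$.

Since $Hk=h$, we get $\kappa\ge c_O\varepsilon^{-|\beta-1|}$. Taking the supremum over $O$ and $*$ bounds the upper limit in (8) by $1/\Delta$.

*Step 3: smoothing the conjugacy.* Cover the torus by finitely many $C^1$ product charts for $F$, with corresponding charts for $g$. In each pair of charts, $h=(h_1(x_1),h_2(x_2))$ with $h_1,h_2$ increasing. Let $\omega_j(x)$ be the length of the $h$-image of the leaf segment of length $\varepsilon$ centered at $x$ in direction $j$.

Call a locally Lipschitz map $G$ *regular* if, in these charts and with constants independent of $\varepsilon$,

$$|G_j-h_j|\le C\omega_j,\qquad \partial_jG_j\asymp\omega_j/\varepsilon,\qquad|\partial_iG_j|\le C\omega_j\quad(i\ne j). \tag{20}$$

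Chart transitions act on each coordinate separately, so regularity does not depend on the chart.

In one chart, the averages $G_j=(2\varepsilon)^{-1}\int_{-\varepsilon}^{\varepsilon}h_j(x_j+t)\,dt$ define a regular map, by (18). If $G,G'$ are regular and $\chi$ is a fixed smooth cutoff, then $\chi G+(1-\chi)G'$, formed in a target chart, is regular for small $\varepsilon$. Indeed, the extra derivative term in component $j$ is $O(\omega_j)$. Patching one chart at a time produces a regular map $H$ on the whole torus.

*Step 4: distortion and error of $H$.* Near a point $x$, divide the $j$-th target coordinate by $\omega_j(x)/\varepsilon$. By (18) and (20), the derivative on the $\varepsilon$-ball about $x$ becomes bounded, with uniformly positive definite symmetric part. Together with (19), this shows that $H$ is locally $C\varepsilon^{-\Delta}$-bi-Lipschitz.

Thus $H$ is a local homeomorphism homotopic to $h$, and hence a homeomorphism. Its lift near $h$ is globally $C\varepsilon^{-\Delta}$-bi-Lipschitz.

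Consider the chart square of radius $T\varepsilon$ about $x$. If $y$ lies on a face normal to direction $j$, then (18) gives $|h_j(y_j)-h_j(x_j)|\ge cT^{1/C}\omega_j(y)$. For a large fixed $T$, this exceeds $|H_j(y)-h_j(y_j)|$. So $H_j-h_j(x_j)$ has opposite signs on opposite faces.

By the Poincaré–Miranda theorem, $H$ takes the value $h(x)$ in the square. Therefore $k=H^{-1}h$ is within $C\varepsilon$ of the identity, and $H^{-1}gH=kFk^{-1}$ is within $C\varepsilon$ of $F$. Taking $\varepsilon=(C/\kappa)^{1/\Delta}$ finishes the proof. □

### A.7 Beyond Uniform Hyperbolicity

*Proof of Proposition 4.* Define $F$ by $F(x)_j=x_j-as^r\sin(2\pi x_j/s)$. For small fixed $a$, it lies in $\mathcal U$. It maps each cube of radius $s/4$ centered on $s\mathbb Z^d$ into the concentric cube of radius $s/4-as^r$.

Suppose $e(F;H,g)<as^r$. Then $H^{-1}gH$ maps each such cube in $U$ into its interior. By Brouwer's theorem it has a fixed point inside, and it has none on the boundary. So $\{g(x)=x\}$ has at least $cs^{-d}$ connected components.

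A real algebraic subset of $\mathbb R^d$ defined by equations of degree at most $p$ has at most $p(2p-1)^{d-1}$ components (Milnor, 1964). Taking $s=c'/p$ with $c'$ small gives a contradiction. □

*Proof of Proposition 5.* Fix $\gamma>0$. By Oseledets' theorem, there are $n$ and a set $Z$ with $\mu(Z)>1-\gamma^2$ on which the stable and unstable projections are bounded and $\|DF^nP^s\|,\|DF^{-n}P^u\|\le\gamma$. Approximate $1_ZP^s$ and $1_ZP^u$ in $L^2(\mu)$ by smooth matrix fields $\Pi^s,\Pi^u$. We may arrange that each of

$$I-\Pi^s-\Pi^u,\qquad DF^n\,\Pi^s,\qquad DF^{-n}\,\Pi^u$$

has $L^2(\mu)$ norm at most $2\gamma$.

Let $\rho=g_j-F$, with $C^0$ norm $\eta_j$ and $C^1$ norm $\delta_j$. Put $X=\rho\circ F^{-1}$ and $F_*v=(DF\,v)\circ F^{-1}$. Near the support of $\mu$, define

$$u=\sum_{k=0}^{n-1}F_*^k(\Pi^sX)-\sum_{k=1}^{n}F_*^{-k}(\Pi^uX),$$

and extend it by a fixed cutoff. Telescoping and invariance of $\mu$ give

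$$\|u\circ F-DF\,u-\rho\|_{L^2(\mu)}\le6\gamma\eta_j.$$

Also $\|u\|_\infty\le C_\gamma\eta_j$ and $\operatorname{Lip}u\le C_\gamma\delta_j$.

For large $j$, the map $H=\mathrm{id}+u$ is bi-Lipschitz, with constants tending to one. Taylor's formula gives

$$g_jH-HF=\rho+DF\,u-u\circ F+O_\gamma(\delta_j\eta_j).$$

The adapted $L^2(\mu)$ error is therefore at most $(6\gamma+o(1))\eta_j$. Letting $\gamma$ tend to zero sufficiently slowly with $j$ proves the claim. □
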